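\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Na}{\mathcal{N}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\Aobs}{A_{\mathrm{obs}}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\rk}{rk}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Global minimal Nash realizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nash systems are control systems with analytic semi-algebraic data. We study their minimality and uniqueness on the whole domain of a response map, for an arbitrary set of input values. Suppose that the response map has a realization on a Nash manifold, and let $d$ be the transcendence degree of its observation algebra. We prove that the minimal dimension is $d$. Hence a realization is minimal if and only if it is semi-algebraically reachable and observable. Near its trajectories, every minimal realization maps to a canonical one by a local diffeomorphism. If the response map is defined for all inputs and has a controllable canonical realization, then the reachable parts of its minimal realizations are classified by the finite-index subgroups of a fundamental group. If state-spaces are required to be open subsets of $\R^n$, the characterization of minimality fails: dimension $2d$ always suffices, but at least $6\lfloor d/4\rfloor$ can be necessary.
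\end{abstract}

\section{Introduction}

A Nash system is a nonlinear control system whose vector fields and output map are analytic and semi-algebraic. The class contains the polynomial systems and the power-law models of biochemical networks with rational kinetic orders \cite{voit}. We ask how many states such a model needs to reproduce a given response map $p$, and how far a smallest model is determined by $p$.

For analytic systems, minimal realizations were studied by Sussmann \cite{sussmann}, Hermann and Krener \cite{HK}, and Jakubczyk \cite{jakubczyk}. Their constructions need not preserve semi-algebraicity. Minimal polynomial realizations are treated in \cite{bartosiewicz}. Rational ones are treated in \cite{NS}, where uniqueness means birational equivalence; see \cite{FPS} for more recent work. For systems on Nash manifolds, N\v{e}mcov\'a, Petreczky and van Schuppen \cite{NPS} showed that every realization has dimension at least $d=\trdeg\Aobs(p)$, where $\Aobs(p)$ is the observation algebra. They also showed that equality holds exactly for the semi-algebraically reachable and observable realizations. This leaves open whether the bound is attained.

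The closest earlier work is that of N\v{e}mcov\'a and Petreczky \cite{NP}. Their main theorem concerns finitely many input values and small times. It states that $d$ is finite exactly when some shift $p_u$ of $p$ has a local realization. It also characterizes minimal local realizations and shows that they are locally isomorphic. The reductions and the isomorphism each require a further shift, which moves the initial state. The extension to global realizations, and in particular of the characterization of minimality, is posed there as a problem.

We settle the minimality problem. Let the set of input values be arbitrary, and assume that $p$ has a realization on a Nash manifold. We prove the following, without shifts and without shortening the time domain.

\begin{enumerate}
\item The map $p$ has a canonical realization of dimension $d$, whose observation algebra separates states and tangent vectors. A realization on a Nash manifold is minimal if and only if it is semi-algebraically reachable and observable.
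\item On a neighborhood of its trajectories, every minimal realization maps to a canonical one by a local Nash diffeomorphism. Any two canonical realizations are isomorphic on such neighborhoods.
\item Suppose that $p$ is defined for all inputs and has a controllable canonical realization on $X_c$. Then the minimal realizations, restricted to their reachable sets, are classified by the finite-index subgroups of $\pi_1(X_c)$.
\item If only open subsets of $\R^n$ are admitted as state-spaces, as in \cite{NP}, then the least possible $n$ lies between $d$ and $2d$. For every $d\geq1$ there is a response map for which it is at least $\max\{d+1,6\lfloor d/4\rfloor\}$.
\end{enumerate}

Thus the expected global characterization is true in the setting of \cite{NPS}, and it fails by a margin linear in $d$ for the state-spaces of \cite{NP}. We do not strengthen the existence criterion of \cite{NP}. Realizability is a hypothesis here, and Example~\ref{ex:none} shows that $d<\infty$ cannot replace it.

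Sections~\ref{sec:not} and~\ref{sec:prop} contain the definitions and basic tools. The global reduction procedures are given in Sections~\ref{sec:reach} and~\ref{sec:obs}. Results 1)--3) are proved in Section~\ref{sec:min}, and result 4) in Section~\ref{sec:open}. The published facts (F1)--(F8) that we use are listed in the Appendix.

\section{Notation and terminology}\label{sec:not}

A \emph{Nash manifold} is a semi-algebraic analytic submanifold of some $\R^q$. A \emph{Nash map} is an analytic map with semi-algebraic graph, and $\Na(X)$ is the ring of Nash functions on $X$. The orthogonal projections of the constant vector fields to $TX$ are Nash and span every tangent space. We write $\xi a$ for the Lie derivative of $a$ along $\xi$. For $E\subseteq\Na(X)$ we put
\[
\rk_xE=\dim\operatorname{span}\{da(x)\mid a\in E\}.
\]

Let $U$ be any non-empty set of input values. An \emph{input} is a piecewise-constant function $u=(\alpha_1,t_1)\cdots(\alpha_k,t_k)$ with $\alpha_i\in U$ and durations $t_i\geq0$. Pieces of length zero may be dropped, and adjacent pieces with equal values may be merged. The empty input is $e$, and $uv$ denotes concatenation.

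A set $\U$ of inputs is \emph{admissible} if it contains $e$, is closed under taking initial segments, and for every word $w=\alpha_1\cdots\alpha_k$ the set
\[
\mathbb T_w=\{t\in[0,\infty)^k\mid(\alpha_1,t_1)\cdots(\alpha_k,t_k)\in\U\}
\]
is open in $[0,\infty)^k$. The admissible sets of \cite{NP} have these properties. Each $\mathbb T_w$ is connected, since the durations can be shrunk to zero one at a time, starting with the last.

Let $\A(\U)$ be the algebra of functions $\U\to\R$ that are analytic on every $\mathbb T_w$. It carries the derivations
\[
D_\alpha a(u)=\tfrac{d}{dt}a(u(\alpha,t))\big|_{t=0+},
\]
and we put $D_w=D_{\alpha_1}\cdots D_{\alpha_k}$. A \emph{response map} is an element $p\in\A(\U)^r$, and its shift by $u$ is $p_u(v)=p(uv)$. The algebra $\Aobs(p)$ is generated by all $D_wp_i$.

\begin{definition}
A \emph{Nash system} $\Sigma=(X,f,h,x_0)$ consists of a connected Nash manifold $X$, Nash vector fields $f_\alpha$ on $X$ for $\alpha\in U$, a Nash map $h:X\to\R^r$, and a state $x_0\in X$. We put $\dim\Sigma=\dim X$.
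\end{definition}

The inputs for which the trajectory from $x_0$ exists form an admissible set $\U(\Sigma)$. We write $x_\Sigma(u)$ for the final state and $\reach(\Sigma)$ for the set of all final states. The homomorphism
\[
\tau^*:\Na(X)\to\A(\U(\Sigma)),\qquad\tau^*g=g\circ x_\Sigma,
\]
satisfies $\tau^*f_\alpha=D_\alpha\tau^*$.

The system $\Sigma$ is a \emph{local realization} of $p$ if $p=h\circ x_\Sigma$ on $\U\cap\U(\Sigma)$. It is a \emph{realization} if, in addition, $\U\subseteq\U(\Sigma)$. A realization of least dimension is \emph{minimal}.

A subset of $\Na(X)$ is \emph{stable} if every $f_\alpha$ maps it into itself. The smallest stable subalgebra containing the components of $h$ is denoted by $\Aobs(\Sigma)$.

\begin{definition}
The system $\Sigma$ is \emph{semi-algebraically reachable} if no non-zero Nash function vanishes on $\reach(\Sigma)$. It is \emph{semi-algebraically observable} if $\trdeg\Aobs(\Sigma)=\dim X$. It is \emph{canonical} if it is semi-algebraically reachable, $\Aobs(\Sigma)$ separates the points of $X$, and $\rk_x\Aobs(\Sigma)=\dim X$ for all $x\in X$. It is \emph{controllable} if every state can be steered to every other state.
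\end{definition}

The first two notions are those of \cite{NPS,NP}. By (F1), a canonical system is semi-algebraically observable.

A \emph{morphism} $\Sigma\to\Sigma'$ is a Nash map $\phi:X\to X'$ such that
\[
\phi(x_0)=x_0',\qquad d\phi\circ f_\alpha=f'_\alpha\circ\phi,\qquad h'\circ\phi=h.
\]
It is an \emph{isomorphism} if it is a diffeomorphism. The restriction of $\Sigma$ to a connected open semi-algebraic set $V\ni x_0$ is written $\Sigma|_V$.

\section{Propagation along trajectories}\label{sec:prop}

The shifts in \cite{NP} serve to leave the set where an implicit function theorem fails. We avoid them by working with exceptional sets defined by stable ideals, which trajectories can neither enter nor leave.

\begin{proposition}\label{prop:id}
Let $a\in\A(\U)$ and $u\in\U$. If $D_wa(u)=0$ for all words $w$, then $a=0$. In particular, $a=0$ if $a(uv)=0$ for all $v$ in some admissible set. Moreover, $\A(\U)$ is an integral domain.
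\end{proposition}
\begin{IEEEproof}
On a segment $t\mapsto u'(\alpha,t)$ in $\U$, the function $D_wa$ is analytic with $j$th derivative $D_\alpha^jD_wa$. So if all $D_wa$ vanish at one point of the segment, they vanish on all of it. Every input in $\U$ is joined to $e$ by finitely many such segments. This proves the first two assertions.

If $a\neq0$ on $\mathbb T_w$ and $b\neq0$ on $\mathbb T_{w'}$, then both are non-zero analytic functions on the connected set $\mathbb T_{ww'}$. Hence $ab\neq0$.
\end{IEEEproof}

It follows that shifting $p$, or restricting it to a smaller admissible set, does not change $\Aobs(p)$ up to isomorphism.

Part (ii) below is the Nash version of a familiar invariance argument. Compare \cite{HK} for the observability rank and \cite{seidenberg} for singular loci.

\begin{proposition}\label{prop:stable}
Let $\Sigma$ be a Nash system and $\reach=\reach(\Sigma)$.

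(i) A stable set of functions with a common zero in $\reach$ vanishes on $\reach$.

(ii) If $E$ is stable, then $\rk_xE$ is constant on $\reach$.

(iii) If every polynomial vanishing on $\reach$ vanishes on $X$, then $\Sigma$ is semi-algebraically reachable.

(iv) If $\Sigma$ is semi-algebraically reachable, then so is $(W,f,h,x)$ for every $x\in\reach$ and every connected open semi-algebraic neighborhood $W$ of $x$.
\end{proposition}
\begin{IEEEproof}
(i) Apply Proposition~\ref{prop:id} to $\tau^*g$ for each $g$ in the set.

(ii) Let $J_s(E)$ be the ideal generated by all determinants $\det(\xi_ia_j)_{i,j\leq s}$, where $a_j\in E$ and the $\xi_i$ are Nash vector fields. Its zero set is $\{x\mid\rk_xE<s\}$. The identity
\[
f_\alpha(\xi a)=[f_\alpha,\xi]a+\xi(f_\alpha a)
\]
shows that $J_s(E)$ is stable. Now apply (i).

(iii) By (F1), a non-zero $g\in\Na(X)$ satisfies a non-trivial equation $\sum_jP_jg^j=0$ whose coefficients are polynomial functions on $X$. After cancelling a power of $g$ we have $P_0\neq0$. If $g$ vanished on $\reach$, so would $P_0$.

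(iv) Let $P$ be a polynomial vanishing on the reachable set of $(W,f,h,x)$. Proposition~\ref{prop:id} gives $\tau^*P=0$, so $P=0$ on $X$. Now apply (iii).
\end{IEEEproof}

\section{Reachability reduction}\label{sec:reach}

\begin{procedure}\label{proc:reach}
Let $\Sigma=(X,f,h,x_0)$ be a Nash system.
\begin{enumerate}
\item Let $I=\ker\tau^*$ and $s=\rk_{x_0}I$.
\item Let $Z$ be the set of common zeros $x$ of $I$ with $\rk_xI=s$.
\item Restrict $f$ and $h$ to the connected component $X'$ of $Z$ containing $x_0$. Call the result $\Sigma'$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:reach}
The set $X'$ is a Nash submanifold of $X$, and $\Sigma'$ is a semi-algebraically reachable Nash system with the same trajectories from $x_0$ as $\Sigma$.
\end{theorem}
\begin{IEEEproof}
The ideal $I$ is stable. By Proposition~\ref{prop:stable}(ii), its rank is $s$ on $\reach(\Sigma)$. Hence $\reach(\Sigma)\subseteq Z$ and
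\begin{equation}\label{eq:minors}
J_{s+1}(I)\subseteq I.
\end{equation}
The ideals $I$ and $J_s(I)$ are finitely generated by (F1), so $Z$ is semi-algebraic.

Fix $x\in Z$ and let $n=\dim X$. Choose $a_1,\dots,a_s\in I$ and Nash vector fields $\xi_1,\dots,\xi_n$ forming a basis at $x$, such that $\det(\xi_ia_j)_{i,j\leq s}$ is non-zero at $x$. Near $x$, the set $W=\{a_1=\dots=a_s=0\}$ is a submanifold. For $k>s$, define a Nash vector field $\eta_k$ by
\[
\eta_kg=(da_1\wedge\dots\wedge da_s\wedge dg)(\xi_1,\dots,\xi_s,\xi_k).
\]
These fields annihilate the $a_j$ and are independent at $x$. They therefore form a frame of $W$ near $x$. By \eqref{eq:minors}, they map $I$ into $I$. Thus all derivatives of any $g\in I$ along $W$ vanish at $x$, and $g$ vanishes on $W$ near $x$. Applying this to generators of $I$ gives $Z=W$ near $x$.

So $Z$ is a Nash manifold. Each $f_\alpha$ is tangent to it, because $f_\alpha a_j\in I$. Trajectories are connected, so those from $x_0$ lie in $X'$. Finally, a polynomial vanishing on them belongs to $I$ and hence vanishes on $X'$. Proposition~\ref{prop:stable}(iii) completes the proof.
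\end{IEEEproof}

\section{Observability reduction}\label{sec:obs}

The image of the state-space under finitely many observables need not be a manifold. We separate its branches by normalization, following an idea of Artin and Mazur \cite{AM}. We then remove the states that are still indistinguishable from others.

\begin{procedure}\label{proc:obs}
Let $\Sigma$ be semi-algebraically reachable. Put $A=\Aobs(\Sigma)$ and $d=\trdeg A$.
\begin{enumerate}
\item Let $X_1$ be the component of $\{x\mid\rk_xA=d\}$ containing $x_0$.
\item Choose a finite set $F\subseteq A$ that has rank $d$ on $X_1$ and separates the same pairs of states as $A$.
\item Let $b_1,\dots,b_q$ generate the integral closure $B$ of $\R[F]$ in its field of fractions. Put $\Psi=(b_1,\dots,b_q)$ and $Y=\Psi(X_1)$. Push $f$, $h$ and $x_0$ forward to a system $\bar\Sigma$ on $Y$.
\item Let $P$ be the set of points of $Y$ that $\Aobs(\bar\Sigma)$ fails to separate from some other point. Let $J\subseteq\Na(Y)$ be the ideal of functions vanishing on $P$.
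\item Remove the zero set of $J$ from $Y$, and restrict $\bar\Sigma$ to the component containing $\Psi(x_0)$. Call the result $\Sigma_c$.
\end{enumerate}
\end{procedure}

\begin{theorem}\label{thm:obs}
All steps of Procedure~\ref{proc:obs} are well defined. The system $\Sigma_c$ is canonical, has dimension $d$, and realizes every response map realized by $\Sigma$.
\end{theorem}
\begin{IEEEproof}
\emph{Steps 1) and 2).} By (F1), the maximal rank of $A$ is $d$. So $J_d(A)$ is a non-zero stable ideal. By semi-algebraic reachability and Proposition~\ref{prop:stable}(i), it has no zero in $\reach(\Sigma)$. Hence $X_1$ is an open semi-algebraic set containing all trajectories from $x_0$.

By (F1), finitely many of the determinants defining $J_d(A)$ generate it. Likewise, finitely many of the functions $a(x)-a(x')$, $a\in A$, generate the ideal of $\Na(X\times X)$ generated by all of them. Let $F$ consist of the elements of $A$ that occur in these two lists.

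\emph{Step 3).} By (F2), $B$ is a finite $\R[F]$-module. Rings of analytic germs are integrally closed, so every $b\in B$ is analytic on $X$. Its graph is the closure of the graph of a quotient of Nash functions. Thus $B\subseteq\Na(X)$.

Let $x\in X_1$, and let $\mathfrak m\subset B$ be the ideal of functions vanishing at $x$. Choose a $d$-dimensional analytic submanifold through $x$ on which $d$ elements of $F$ are coordinates. Taylor expansion on it gives a surjection
\[
\widehat{B_{\mathfrak m}}\longrightarrow\R[[T_1,\dots,T_d]].
\]
By (F2), the left side is a domain of dimension $d$. The surjection is therefore an isomorphism, and $B_{\mathfrak m}$ is regular. By the Jacobian criterion, the real zero set of the relations among $b_1,\dots,b_q$ is a $d$-dimensional manifold near $\Psi(x)$. Since $F\subseteq B$, the map $\Psi$ has rank $d$ at $x$. It follows that $Y$ is a connected Nash manifold of dimension $d$, and that $\Psi:X_1\to Y$ is a surjective submersion.

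A Nash map that is constant on the fibers of $\Psi$ descends to a Nash map on $Y$. Indeed, the descended map is analytic because $\Psi$ has local analytic sections, and its graph is a semi-algebraic image. By the choice of $F$, every $a\in A$ descends in this way to some $\bar a\in\Na(Y)$. Regard $F$ as a tuple. Then $\bar F$ is an immersion, and
\[
d\bar F\big(d\Psi(f_\alpha(x))\big)=(f_\alpha F)(x).
\]
The right side depends only on $\Psi(x)$, since its entries lie in $A$. Hence $d\Psi\circ f_\alpha$ descends to a Nash vector field $\bar f_\alpha$ on $Y$.

This defines $\bar\Sigma$, and $\Psi:\Sigma|_{X_1}\to\bar\Sigma$ is a morphism. The algebra $\Aobs(\bar\Sigma)=\{\bar a\mid a\in A\}$ has rank $d$ everywhere. If $g\in\Na(Y)$ vanishes on $\reach(\bar\Sigma)$, then $g\circ\Psi=0$ by Proposition~\ref{prop:stable}(iv). So $\bar\Sigma$ is semi-algebraically reachable.

\emph{Steps 4) and 5).} Choose a non-zero $c\in\R[F]$ with $cB\subseteq\R[F]$. A point $y$ with $\bar c(y)\neq0$ is determined by $\bar F(y)$. Thus $\bar c\in J$, and $J\neq0$.

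Suppose that $y\neq y'$ and $\bar a(y)=\bar a(y')$ for all $a\in A$. Follow $\bar f_\alpha$ from both points, on an interval where both integral curves exist. Each $\bar a$ has the same Taylor series along the two curves, and hence the same values. The two points remain distinct. So the curve through $y$ stays in $P$ for small times, which shows that $J$ is stable.

As in step 1), $J$ has no zero in $\reach(\bar\Sigma)$. Therefore step 5) retains all trajectories from $\Psi(x_0)$, and it removes $P$. By Proposition~\ref{prop:stable}(iv), $\Sigma_c$ is semi-algebraically reachable. Hence it is canonical.
\end{IEEEproof}

\section{Minimal realizations}\label{sec:min}

\begin{theorem}\label{thm:main}
Let $U$ be arbitrary. Let $p\in\A(\U)^r$ have a realization, and put $d=\trdeg\Aobs(p)$.

(i) The map $p$ has a canonical realization of dimension $d$.

(ii) A realization $\Sigma$ of $p$ is minimal $\iff$ $\dim\Sigma=d$ $\iff$ $\Sigma$ is semi-algebraically reachable and observable.

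(iii) Let $\Sigma$ be a semi-algebraically reachable realization and $\Sigma_c$ a canonical realization of $p$. There is a connected open semi-algebraic set $V\supseteq x_\Sigma(\U)$ that admits a unique morphism $\phi:\Sigma|_V\to\Sigma_c$. This morphism is a submersion. If $\Sigma$ is minimal, it is a local diffeomorphism. If $\Sigma$ is canonical, it is an isomorphism onto the restriction of $\Sigma_c$ to a neighborhood of $x_{\Sigma_c}(\U)$.

(iv) Suppose that $\U$ consists of all inputs and that $p$ has a controllable canonical realization $\Sigma_c$, with state-space $X_c$ and initial state $y_0$. Then, for every minimal $\Sigma$, the set $\reach=\reach(\Sigma)$ is open and semi-algebraic, and $\phi:\reach\to X_c$ is a finite covering. The assignment
\[
\Sigma|_{\reach}\longmapsto\phi_*\pi_1(\reach,x_0)
\]
is a bijection from the isomorphism classes of these restricted systems onto the finite-index subgroups of $\pi_1(X_c,y_0)$.
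\end{theorem}

\begin{IEEEproof}
\emph{(i) and (ii).} We first recall the dimension count of \cite{NPS}. For a realization $\Sigma$, follow $\tau^*$ by restriction to $\U$. By Proposition~\ref{prop:id}, the kernel is still $I=\ker\tau^*$, and it is prime. The algebra $\Aobs(\Sigma)$ is mapped onto $\Aobs(p)$. Hence
\[
d\leq\trdeg\Aobs(\Sigma)\leq\dim X,\qquad d\leq\trdeg\Na(X)/I.
\]
If $\Sigma$ is semi-algebraically reachable and observable, the first two inequalities are equalities. Conversely, let $\dim X=d$. Then $\Sigma$ is semi-algebraically observable. Also $I=0$, because passing to the quotient by a non-zero prime lowers a finite transcendence degree.

Now apply Theorems~\ref{thm:reach} and~\ref{thm:obs} to any realization of $p$. The result is a canonical realization, and it has dimension $d$ by the count above. So the lower bound $d$ is attained, which proves (i) and (ii).

\emph{(iii).} Both observation algebras are isomorphic to $\Aobs(p)$. Write $a\mapsto a^c$ for the resulting isomorphism from $A=\Aobs(\Sigma)$ to $\Aobs(\Sigma_c)$. It respects outputs and Lie derivatives. Let $X_c$ be the state-space of $\Sigma_c$. The set
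\[
\Gamma=\{(x,y)\in X\times X_c\mid a(x)=a^c(y)\ \text{for all }a\in A\}
\]
is semi-algebraic by (F1). Since $\Sigma_c$ is canonical, $\Gamma$ is the graph of a map $\phi$ defined on a subset of $X$. The graph of any morphism lies in $\Gamma$, which proves uniqueness.

Let $u\in\U$, $x=x_\Sigma(u)$ and $y=x_{\Sigma_c}(u)$. Choose $\varphi\in A^d$ such that $\varphi^c$ is a coordinate system on an open semi-algebraic set $W_c\ni y$. Define $\psi=(\varphi^c)^{-1}\circ\varphi$ on a small connected open semi-algebraic set $W\ni x$. Consider the inputs $v$ with $uv\in\U$ whose trajectories from $x$ and $y$ stay in $W$ and $W_c$. They form an admissible set, and they satisfy
\[
\psi(x_\Sigma(uv))=x_{\Sigma_c}(uv).
\]
Thus $a^c\circ\psi-a$ vanishes at all these states $x_\Sigma(uv)$. By Propositions~\ref{prop:id} and~\ref{prop:stable}(iv), it vanishes on $W$. Hence $\phi=\psi$ on $W$.

Consider the points at which $A$ has rank $d$ and near which $\phi$ is defined and continuous. They form an open semi-algebraic set. It contains $x_\Sigma(\U)$, by the last paragraph and step 1) in the proof of Theorem~\ref{thm:obs}. Let $V$ be its component containing $x_0$. Then $V\supseteq x_\Sigma(\U)$.

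By continuity, $\phi$ has the form $(\varphi^c)^{-1}\circ\varphi$ near each point of $V$, so it is Nash. It is a submersion, because $a=a^c\circ\phi$ and $A$ has rank $d$. Moreover,
\[
da^c(d\phi(f_\alpha))=f_\alpha a=(f^c_\alpha a^c)\circ\phi.
\]
The $da^c$ span every cotangent space, so $\phi$ is a morphism. If $\Sigma$ is minimal, the dimensions agree. If $\Sigma$ is canonical, $\phi$ is also injective. This proves (iii).

\emph{(iv).} Let $\Sigma$ be minimal. Let $V\supseteq\reach$ be any connected open semi-algebraic set with a morphism $\phi:\Sigma|_V\to\Sigma_c$ that is a local diffeomorphism. Such a set exists by (iii). We show that $V=\reach$ and that $\phi$ is a covering.

The fibers of $\phi$ are discrete and semi-algebraic, hence finite. Put $\reach_y=\reach\cap\phi^{-1}(y)$. Every input can be applied at every point of $\reach$, and an input steering $y$ to $y'$ maps $\reach_y$ injectively into $\reach_{y'}$. By controllability, all $\reach_y$ have the same cardinality.

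By (F5), the Lie algebra of $\Sigma_c$ has full rank at $y_0$. So the Lie algebra of $\Sigma$ has full rank at $x_0$, and $\reach$ has an interior point $x_1=x_\Sigma(u)$. Let $v$ steer $\phi(x_1)$ to $y_0$. Then $uv$ permutes the finite set $\reach_{y_0}$, and some positive power of $uv$ fixes $x_0$. Thus $x_0$, and hence every point of $\reach$, is reachable from $x_1$. Flows are open maps, so $\reach$ is open.

A local homeomorphism of manifolds whose fibers have constant finite cardinality is a finite covering. In particular, $\phi|_{\reach}$ is proper, and so $\reach$ is closed in $V$. Therefore $\reach=V$.

By the uniqueness in (iii), isomorphic systems give the same subgroup. Conversely, two coverings with the same subgroup are related by a homeomorphism over $X_c$ that preserves base points. It is analytic and respects the vector fields and outputs, since these are lifted from $X_c$. Its graph is a connected component of the semi-algebraic fiber product of the coverings. So it is an isomorphism.

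It remains to realize a subgroup of finite index $k$. Embed the corresponding covering space topologically in some $\R^q$. The covering is then the pull-back, under a continuous map $X_c\to C$, of the tautological covering of the space $C$ of $k$-element subsets of $\R^q$. Generators of the permutation-invariant polynomials on $(\R^q)^k$ embed $C$ as a Nash manifold. The tautological covering $\{(S,z)\mid z\in S\}$ is then a Nash submanifold of $C\times\R^q$.

By (F3), we may replace the map $X_c\to C$ by a homotopic Nash map. This gives an equivalent covering that is a Nash manifold with Nash projection. Lift the vector fields and the output, and take the base point corresponding to the subgroup as initial state. All trajectories lift, so we obtain a realization of dimension $d$. By the first part of the argument, its reachable set is the whole covering space.
\end{IEEEproof}

Under the hypotheses of (iv), the minimal realization is therefore unique on its reachable set exactly when $\pi_1(X_c)$ has no proper subgroup of finite index.

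The theorem also gives the minimality and isomorphism statements of \cite{NP}, without shifts and without finiteness of $U$.

\begin{corollary}
Let $U$ be arbitrary, let $p$ have a local realization, and put $d=\trdeg\Aobs(p)$. Then $p$ has a canonical local realization on an open subset of $\R^d$. A local realization has least dimension if and only if it is semi-algebraically reachable and observable. Any two such local realizations are isomorphic near their initial states.
\end{corollary}
\begin{IEEEproof}
Local realizations $\Sigma_1,\Sigma_2$ are realizations of the restriction of $p$ to $\U\cap\U(\Sigma_1)\cap\U(\Sigma_2)$. By Proposition~\ref{prop:id}, this restriction has the same $d$ and the same local realizations as $p$. Apply Theorem~\ref{thm:main}(i)--(iii) to it. Then pass to coordinate neighborhoods of the initial states, using Proposition~\ref{prop:stable}(iv).
\end{IEEEproof}

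\begin{example}\label{ex:M}
Let $M\subseteq\R^q$ be a compact connected Nash manifold and $y_0\in M$. Let $\xi_i$ be the orthogonal projection of the $i$th coordinate vector to $TM$. Take $U=\{\pm1,\dots,\pm q\}$ and $f_{\pm i}=\pm\xi_i$, and let $h$ be the inclusion. This system is controllable and canonical. Its response map $p_M$ is defined for all inputs, and $\trdeg\Aobs(p_M)=\dim M$.

Every finitely presented group is the fundamental group of a closed manifold, so by (F4) it occurs in Theorem~\ref{thm:main}(iv). For instance, the circle gives infinitely many non-isomorphic minimal realizations.
\end{example}

\begin{example}\label{ex:none}
Let $U$ have one element, and let $p$ solve
\[
p'=\pi t\cot(\pi t)\,p,\qquad p(0)=1.
\]
The coefficient has residue $j$ at each integer $j\geq1$. So $p$ continues analytically to $[0,\infty)$, with a zero of exact order $j$ at $t=j$. The field $\R(t,\cot\pi t,p)$ is closed under differentiation, and hence $\trdeg\Aobs(p)\leq3$.

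However, $p$ has no realization. Otherwise, by (F1), the ideal $(h,fh,f^2h,\dots)$ would be generated by $h,\dots,f^{j-1}h$ for some $j\geq1$. All derivatives of $p$ would then vanish at $t=j$.
\end{example}

\section{Realizations on open subsets of $\R^n$}\label{sec:open}

Let $n(p)$ be the least $n$ such that $p$ has a realization whose state-space is open in $\R^n$. This is the minimal dimension for the class of systems used in \cite{NP}.

\begin{theorem}\label{thm:open}
(i) If $p$ has a realization and $d=\trdeg\Aobs(p)$, then $d\leq n(p)\leq2d$.

(ii) For every $d\geq1$ there is a realizable response map $p$, with $U$ finite and $\trdeg\Aobs(p)=d$, such that
\[
n(p)\geq\max\{d+1,\ 6\lfloor d/4\rfloor\}.
\]
No realization of this $p$ on an open subset of a Euclidean space is both semi-algebraically reachable and observable.
\end{theorem}

The lower bound does not follow from a non-embedding theorem for the canonical state-space, because unobservable states can lower the ambient dimension. For example, lift the vector fields of Example~\ref{ex:M} through the Hopf map $S^{2j+1}\to\mathbb{CP}^j$, orthogonally to the fibers. This realizes $p_{\mathbb{CP}^j}$ on a sphere, so $n(p_{\mathbb{CP}^j})\leq d+2$ with $d=2j$. Yet $\mathbb{CP}^j$ does not embed in $\R^{2d-2}$ when $j$ is a power of two.

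The next proposition limits this effect for highly connected manifolds. Its lifting step adapts the slicing functions of Hurewicz and Steenrod \cite{HS}. Homology and cohomology have rational coefficients.

\begin{proposition}\label{prop:lift}
Let $M$ be a compact $(2m-1)$-connected Nash manifold of dimension $4m$, $m\geq1$. Let $\Sigma$ realize $p_M$ on a Nash submanifold $N\subseteq\R^n$, and let $\phi:N\to M$ be a morphism to the system of Example~\ref{ex:M}. If $n<6m$, then $\phi_*:H_{4m}(N)\to H_{4m}(M)$ is surjective.
\end{proposition}
\begin{IEEEproof}
For $s\in\R^q$, let $u_s$ be the input that applies, for $i=1,\dots,q$ in turn, the value $i$ or $-i$ for time $|s_i|$, according to the sign of $s_i$. On $M$ it steers $y$ to
\[
G(y,s)=\xi_q^{s_q}\circ\dots\circ\xi_1^{s_1}(y),
\]
where $\xi^t$ denotes the flow. The derivative of $G$ in $s$ at $s=0$ is the orthogonal projection onto $T_yM$. Restrict $s$ to $T_yM$ and apply the inverse function theorem. This gives a continuous map $\sigma$ from a neighborhood $\Delta$ of the diagonal of $M\times M$ to $[-1,1]^q$, such that
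\[
G(y,\sigma(y,y'))=y',\qquad\sigma(y,y)=0.
\]

Put
\[
K_j=\{x_\Sigma(u_{s^1}\cdots u_{s^j})\mid s^1,\dots,s^j\in[-1,1]^q\}.
\]
These states exist because $p_M$ is defined for all inputs. The sets $K_j$ increase with $j$. Each is a finite union of analytic images of closed cubes, and so is compact and subanalytic. Give $E=\bigcup_jK_j$ the direct limit topology. The inclusion $E\to N$ is continuous, and every compact subset of $E$ lies in some $K_j$.

We claim that $\phi:E\to M$ is a Serre fibration. Let $Q$ be a cube, and let $H:Q\times[0,1]\to M$ be a homotopy with a given lift at time $0$. Choose $0=t_0<\dots<t_k=1$ such that $(H(z,t_i),H(z,t))\in\Delta$ for all $z\in Q$ and $t\in[t_i,t_{i+1}]$. Suppose that the lift at time $t_i$ is defined and takes values in $K_j$. Define the lift at $(z,t)$ by applying to the lift at $(z,t_i)$ the input $u_s$ with
\[
s=\sigma(H(z,t_i),H(z,t)).
\]
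This is a continuous extension with values in $K_{j+1}$. It lies over $H$ because $\phi$ is a morphism. The claim follows by induction on $i$.

Let $L$ be the fiber over $y_0$. The sets $K_j$ and $K_j\cap\phi^{-1}(y_0)$ are compact subanalytic subsets of $\R^n$. By (F6) and passage to the direct limit,
\[
H_i(E)=H_i(L)=0\qquad\text{for }i\geq n.
\]
Let $\ell$ be the largest degree with $H_\ell(L)\neq0$. Since $M$ is simply connected, the Serre spectral sequence has
\[
E^2_{a,b}=H_a(M)\otimes H_b(L).
\]
The corner term $E^2_{4m,\ell}$ is non-zero and survives. Hence $4m+\ell\leq n-1$, which gives $\ell\leq2m-2$.

The differential leaving $E^\nu_{4m,0}$ has target $E^\nu_{4m-\nu,\nu-1}$. For $2\leq\nu<2m$ this target is zero, since $H_{4m-\nu}(M)=0$ by connectivity and Poincar\'e duality. For $\nu\geq2m$ it is zero because $\nu-1>\ell$. So the edge map $H_{4m}(E)\to H_{4m}(M)$ is surjective. It factors through $H_{4m}(N)$.
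\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:open}]
\emph{(i).} The lower bound follows from Theorem~\ref{thm:main}, and the case $d=0$ is trivial. Let $d\geq1$, and take a canonical realization on $X_c$. By (F4), $X_c$ can be identified with an open semi-algebraic subset of a compact Nash manifold of dimension $d$. By Whitney's embedding theorem, the latter embeds smoothly in $\R^{2d}$. A close polynomial $C^1$-approximation of this embedding is a Nash embedding. So we may assume that $X_c\subseteq\R^{2d}$.

By (F3), there is a Nash retraction $\varrho$ onto $X_c$ from a connected open semi-algebraic neighborhood. On this neighborhood, the vector fields $f_\alpha\circ\varrho$ and the output $h\circ\varrho$ define a system with the same trajectories from the initial state.

\emph{(ii).} For every compact connected $M$ of dimension $d\geq1$ we have $n(p_M)>d$. Otherwise Theorem~\ref{thm:main}(iv) would give a non-empty compact open subset of $\R^d$.

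Now let $d=4m$ with $m\geq1$. Let $M$ be the manifold of (F7), made Nash by (F4). Suppose that $p_M$ has a realization on an open subset of $\R^n$ with $n<6m$. Theorems~\ref{thm:reach} and~\ref{thm:main}(iii) give a realization on a Nash submanifold $N\subseteq\R^n$, together with a morphism $\phi:N\to M$ that is a submersion.

The bundle $\phi^*TM$ is isomorphic to the orthogonal complement of $\ker d\phi$ in $TN$. It is therefore a subbundle of $N\times\R^n$. Let $\eta$ be a complement, of rank $n-4m<2m$. Write $\wp_j$ for the rational Pontryagin classes. Since $\wp_j(M)=0$ for $0<j<m$, (F8) gives
\[
\phi^*\wp_m(M)=-\wp_m(\eta)=0.
\]
But $\wp_m(M)\neq0$, and $\phi^*$ is injective on $H^{4m}(M)$ by Proposition~\ref{prop:lift}. This contradiction proves $n(p_M)\geq6m$.

For $d=4m+j$ with $0\leq j\leq3$, use $M\times(S^1)^j$ in the product embedding, with $M$ a point if $m=0$. Any realization of its response map becomes a realization of $p_M$ when the additional input values and outputs are discarded. So both lower bounds hold. The last assertion follows from Theorem~\ref{thm:main}(ii).
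\end{IEEEproof}

\section*{Conclusions}

On Nash manifolds, semi-algebraic reachability and observability characterize minimal realizations globally, for any set of input values. For response maps defined on all inputs and having a controllable canonical realization, finite coverings account for all non-uniqueness on the reachable set. On open subsets of $\R^n$, the worst-case minimal dimension lies between $6\lfloor d/4\rfloor$ and $2d$. We have not determined its exact growth rate.

\appendix

The following published results are used above.

\emph{(F1)} \cite[Chs.~2, 8]{BCR}. For a connected Nash manifold $X$, the ring $\Na(X)$ is a Noetherian domain. It is algebraic over the polynomial functions on $X$ and has transcendence degree $\dim X$. Every subalgebra $A$ satisfies $\trdeg A=\max_x\rk_xA$.

\emph{(F2)} \cite[Chs.~V, VIII]{ZS}. The integral closure of a finitely generated $\R$-domain in its field of fractions is a finite module over that domain. Its completion at any maximal ideal is a domain whose dimension equals the transcendence degree.

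\emph{(F3)} \cite[Secs.~8.8, 8.9, 9.2]{BCR}. A Nash submanifold of $\R^q$ is a Nash retract of an open semi-algebraic neighborhood. Together with triangulation and Efroymson's approximation theorem, this shows that every continuous map between Nash manifolds is homotopic to a Nash map.

\emph{(F4)} \cite[Sec.~14.1]{BCR}, \cite[Ch.~VI]{shiota}. Every closed smooth manifold is diffeomorphic to a Nash manifold. Every Nash manifold is Nash diffeomorphic to an open semi-algebraic subset of a compact one.

\emph{(F5)} \cite{SJ,krener}. For a family of analytic vector fields, the set reachable from $x$ has non-empty interior if and only if the Lie algebra generated by the family has full rank at $x$.

\emph{(F6)} \cite{hardt}. A compact subanalytic subset of $\R^n$, $n\geq1$, is triangulable. By Alexander duality, its homology vanishes in degrees at least $n$.

\emph{(F7)} \cite{KM,browder,MS}. For every $m\geq1$ there is a closed smooth $(2m-1)$-connected $4m$-manifold with $\wp_j=0$ for $0<j<m$ and $\wp_m\neq0$. For $m=1$ take $\mathbb{CP}^2$. For $m\geq2$, take a boundary connected sum of copies of the $E_8$ plumbing whose boundary is the standard sphere, and attach a disc. The result is parallelizable away from a point and has non-zero signature. The signature theorem then gives $\wp_m\neq0$.

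\emph{(F8)} \cite[\S15]{MS}. The total rational Pontryagin class is multiplicative under direct sums, and $\wp_m$ vanishes for bundles of rank less than $2m$.

\end{document}
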